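# Are Six Too Many?

Claude

*Autonomous unpublished manuscript*

## Monotone Bidding in Transparent First-Price Two-Stage Auctions

**Abstract.** In a transparent two-stage auction, the $m$ highest of $n$ bidders see each other's bids and may then raise them. We ask whether the first stage can rank the bidders even coarsely, that is, whether some symmetric equilibrium has weakly increasing first-stage bids. Bids are continuous, nobody bids above his valuation, and valuations are i.i.d., atomless and of full support on a bounded interval. We show that such an equilibrium exists for some distribution if and only if $n<em$, where $e=2.718\ldots$ With two finalists, six bidders are always too many. For a positive nondecreasing density, the exact condition is $n\le m^m/(m-1)^{m-1}$, and every such equilibrium then selects the finalists by lottery. Mixed bidding does not restore efficiency. If the density is bounded away from zero and infinity, telling the finalists whether they are behind loses surplus of order at least $1/n$, for fixed $m$, in every symmetric equilibrium. Under a monotone hazard rate, this costs the seller at least as much as losing a fixed fraction of the bidders.

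*JEL classification:* D44, D82.

## 1 Introduction

A seller who holds a Best and Final Offer (BAFO) stage uses the first-stage bids to choose the finalists. She relies on higher valuations producing higher bids. This paper asks whether they can, when each bidder knows that his bid will be shown to the other finalists.

We work in the continuous model of Ashkenazi-Golan, Tsodikovich and Viossat (2021, Appendix C), henceforth ATV, and allow any number $m\ge2$ of finalists. Valuations are private, i.i.d. and atomless, with full support on a bounded interval. First-stage bids are binding, and nobody bids above his valuation. For $m=2$, ATV prove that disclosing the bids rules out efficient symmetric equilibria in pure strategies.

One might expect a coarse ranking to survive, and to improve as bidders are added. Indeed, in the discrete model of ATV, enough competition makes the information structure irrelevant.

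We find the opposite. Call a symmetric equilibrium *monotone* if the first-stage bid is a weakly increasing function of the valuation. If $n>em$, there is no monotone equilibrium, whatever the distribution. If $n<em$, there is one for some distributions. Monotone bidding is therefore possible only when more than a fraction $1/e$ of the bidders is shortlisted.

Even then, the first stage may select nobody on merit. We characterize the distributions that admit an equilibrium in which all types make the same first-stage bid, and show that for these distributions every monotone equilibrium is of this kind. With uniform valuations and two finalists, a monotone equilibrium exists only for three or four bidders, and it yields the revenue of a two-bidder auction.

Two deviations drive these results. A bidder may pose as a slightly lower type and overtake the leader in the second stage. To deter this, types must be grouped into pools, each with less probability than the one below it, so there is a lowest pool. A bidder in that pool may instead bid slightly more and avoid the lottery for places. This multiplies his chance of qualifying by $n/m$. For some low types, no reaction of the other finalists can cut the second-stage payoff by more than a factor of $e$.

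Our last result covers mixed and non-monotone symmetric equilibria, also on fine bid grids, for densities bounded away from zero and infinity. If the finalists learn whether they are behind, the expected loss of surplus is at least $\eta/n$, where $\eta>0$ depends only on the distribution and on $m$. Under a monotone hazard rate, the seller would do at least as well by revealing nothing and turning away a fixed fraction of the bidders.

After a review of related work, Section 2 describes the model and Section 3 collects three lemmas on the second stage. Section 4 treats uniform valuations, Section 5 contains the results, and Section 6 concludes. Appendix A constructs the play that follows a deviation.

### 1.1 Motivation and Related Literature

The closest result is Proposition 2 of ATV, quoted above, and the idea of underbidding in order to overtake is theirs. Their argument needs bids that reveal valuations exactly. It does not cover pooling or mixing, and it gives no bound on the loss. Perry, Wolfstetter and Zamir (2000) obtain an efficient equilibrium in a two-stage auction with a second-price rule and disclosure of the rejected bids.

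With non-binding first-stage bids and costly entry, Ye (2007) shows that fully separating equilibria generally fail to exist. Quint and Hendricks (2018) show that coarse monotone equilibria do exist when the set of messages is bounded above. In our setting a bidder can always outbid a pool, and coarse equilibria fail as well once $n>em$.

Pooling to conceal information is familiar from the ratchet effect (Laffont and Tirole, 1988). Bergemann and Hörner (2018) find low-revenue pooling equilibria in repeated first-price auctions with public bids. Hörner and Sahuguet (2007) find non-monotone signalling through jump bids. More recently, Goel, Yan and Zeidel (2025) obtain zero first-stage bids in a two-player all-pay contest with feedback. Mazorra, Pan and Schlegel (2026) study leaks of early bids to late bidders and show that, with regular distributions, the seller prefers to commit not to leak. To our knowledge, the threshold $em$ and the bound on the loss in all symmetric equilibria are new.

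Some of our tools are classical. Lemmas 1 and 2 adapt known descriptions of the lowest and highest bids in asymmetric first-price auctions (Maskin and Riley, 2003; Lebrun, 2006). We prove them because we need bidder-specific minimum bids and degenerate beliefs. Appendix A extends Vickrey's (1961) auction in which one valuation is known. Measuring revenue in bidders follows Bulow and Klemperer (1996).

## 2 The Model

There are $n$ risk-neutral bidders and $m$ places in the BAFO stage, with $2\le m<n$. Valuations are i.i.d. on $V=[\underline v,\bar v]$, where $0\le\underline v<\bar v<\infty$. Their distribution function $F$ is continuous on $\mathbb R$ and strictly increasing on $V$.

Each bidder $i$ submits a first-stage bid $a_i\ge0$. The $m$ highest bidders become *finalists*, with ties broken uniformly at random. Each finalist receives a message and submits a second-stage bid $c_i\ge a_i$. The highest second-stage bidder wins and pays his bid. Second-stage ties may be broken by any anonymous rule based on the finalists' bids, for instance at random or in favor of the first-stage leader.

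An *information structure* maps first-stage bids to possibly random messages. The auction is *transparent* if the finalists' first-stage bids are announced to them. Nothing below changes if the eliminated bids are announced too.

An *equilibrium* is a strategy profile in which every type plays a best response and nobody overbids. That is, a bidder who follows his strategy never bids above his valuation, in either stage and after any message. Deviations are unrestricted. ATV also exclude overbidding. Without this restriction, any detectable deviation could be deterred by the threat of an enormous bid.

**Definition 1.** An equilibrium is *symmetric* if all bidders use the same strategy and this strategy ignores the bidders' names. It is *monotone* if, in addition, the first-stage bid is a weakly increasing function $f$ of the valuation. Second-stage bids may be mixed.

A *pool* is a maximal nondegenerate interval on which $f$ is constant. A type that belongs to no pool is *separated*.

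**Definition 2.** A monotone equilibrium is *blind* if a single pool has probability one.

Let $R_k$ be the expected second-highest of $k$ valuations. This is the revenue of an ordinary first-price auction with $k$ bidders. If the seller reveals nothing, making the ordinary first-price bid in both stages is an equilibrium, and it yields $R_n$.

## 3 Payoffs in the BAFO Stage

Fix a monotone equilibrium of the transparent auction. Given the announcement, the finalists' valuations are independent, and each is distributed according to $F$ conditioned on that finalist's bid. After almost every announcement, the finalists play an equilibrium of a first-price auction in which $a_j\le c_j\le v_j$ almost surely (a.s.). This section studies one such auction.

Write $C_i=\max_{j\ne i}c_j$ and $M_i=\max_{j\ne i}v_j$, where the maxima are over finalists. Let $w_i(c)$ be the probability that $i$ wins if he bids $c$, and put
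$$u_i(v)=\sup_{c\ge a_i}\,(v-c)\,w_i(c),\qquad v\ge a_i .$$
This function is nonnegative, nondecreasing, convex and 1-Lipschitz, and $c_i$ attains $u_i(v_i)$ a.s. Realizations of $(v_i,c_i)$ are always chosen outside the exceptional null sets.

Let $\underline c$ be the essential infimum of the winning bid. By independence, $\underline c=\max_j\operatorname{ess\,inf}c_j\ge\max_j a_j$. We use three facts.

**(F1)** If $v>\underline c$, then $u_j(v)>0$, because any bid in $(\underline c,v)$ wins with positive probability. Also, $w_j(c_j)>0$ implies $c_j\ge\underline c$ a.s. Hence $v_j>\underline c$ implies both $w_j(c_j)>0$ and $c_j\ge\underline c$ a.s.

**(F2)** Almost surely, nobody loses with a bid that is tied for highest and is below his valuation. Otherwise a slight raise would be profitable.

**(F3)** If $v_i>\underline c$ a.s., then $\Pr(c_j\le\underline c<v_j)=0$ for all $j\ne i$. Otherwise (F1) gives $w_j(\underline c)>0$, so with positive probability this event occurs together with $C_j\le\underline c$. By (F1), both $i$ and $j$ then bid $\underline c$. One of them loses, contrary to (F2).

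The first lemma concerns the lowest valuation that a finalist is thought to have.

**Lemma 1.** *Let $s=\operatorname{ess\,inf}v_i$.*

*(a) $u_i(s)\le(s-\underline c)_+\Pr(M_i\le\underline c)$.*

*(b) Suppose that $v_j>s$ a.s. for some $j\ne i$. If $v_i>s$ a.s., then $\Pr(C_i\le s)=0$. If $v_i=s$ a.s., then $i$ wins with probability zero.*

**Proof.** (a) Take realizations of $(v_i,c_i)$ whose valuations tend to $s$. Each of their bids either never wins or is at least $\underline c$. By continuity of $u_i$,
$$u_i(s)\le\sup_{c\ge\underline c}\,(s-c)_+\,w_i(c).$$
This settles the case $\underline c\ge s$.

If $\underline c<s$, then (F1) gives $\operatorname{ess\,inf}c_i=\underline c$. Take realizations $(v^k,c^k)$ with $c^k\to\underline c$. For $c\in[\underline c,s)$, optimality of $c^k$ and $v^k\ge s$ imply
$$w_i(c)\le\frac{v^k-\underline c}{v^k-c}\,w_i(c^k)\le\frac{s-\underline c}{s-c}\,w_i(c^k).$$
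Finally, $\limsup_k w_i(c^k)\le\Pr(C_i\le\underline c)\le\Pr(M_i\le\underline c)$ by (F3).

(b) If $\underline c<s$, then (F1) gives $u_i(s)>0$ while (a) gives $u_i(s)=0$. Hence $\underline c\ge s$. Both conclusions hold if $\Pr(C_i\le s)=0$, so assume otherwise. Then $\underline c=s$ and $\Pr(c_j\le s<v_j)>0$. By (F3), this is impossible when $v_i>s$ a.s. When $v_i=s$ a.s., (F1) gives $c_j\ge s$, so $i$ can win only by beating $j$ in a tie at $s$. This is excluded by (F2). ∎

The second lemma concerns the highest valuation that a finalist is thought to have. Above it, his payoff grows as if he won with certainty, even against a stronger rival.

**Lemma 2.** *Let $t=\operatorname{ess\,sup}v_i$. Suppose that $a_j\le t$ for all finalists and that $\Pr(v_j>t)>0$ for at most one of them. Then $u_i(t+\varepsilon)=u_i(t)+\varepsilon$ for all $\varepsilon>0$.*

**Proof.** Let $\bar c_j=\operatorname{ess\,sup}c_j$ and $\bar c=\max_j\bar c_j$. Bidding just above $\bar c$ shows that $u_i(t+\varepsilon)\ge t+\varepsilon-\bar c$. Since $u_i$ is 1-Lipschitz, it suffices to prove $u_i(t)\le t-\bar c$. This is clear if $\bar c=\max_j a_j$, because then $\bar c\le t$ and no allowable bid below $\bar c$ can win.

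Otherwise at least two finalists have $\bar c_j=\bar c$, since a single one could lower his highest bids and still win. One of them, say $j$, has $v_j\le t$ a.s. Each realization $(v,c)$ of $(v_j,c_j)$ satisfies $u_j(t)\le u_j(v)+t-v\le t-c$. Hence $u_j(t)\le t-\bar c$. It remains to show that $u_i(t)\le u_j(t)$ when $j\ne i$.

The equilibrium bids of $i$ win with probability at most $\omega=\Pr(C_i\le\bar c_i)$. Take realizations $(v,c)$ and $(v',c')$ of $(v_i,c_i)$ with $v\le v'$. Type $v$ could bid $c'$, so
$$u_i(v')\le u_i(v)+(v'-v)\,\omega\le(v'-c)\,\omega .$$
Letting $v'\to t$ and then $c\to\bar c_i$ gives $u_i(t)\le(t-\bar c_i)\,\omega$. If $\omega=0$, we are done. If $\omega>0$, then $a_j\le\bar c_i$. Bidder $j$ can then bid just above $\bar c_i$ and win with probability at least $\omega$, so $u_j(t)\ge(t-\bar c_i)\,\omega$. ∎

The last lemma is the usual payoff formula for symmetric finalists.

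**Lemma 3.** *Suppose that all finalists belong to one pool, with endpoints $s<t$ and conditional distribution $G$. Then almost every type $v$ wins with probability $G(v)^{m-1}$, and $u_i(v)=\int_s^vG(y)^{m-1}dy$ on $[s,t]$.*

**Proof.** By (F2), the common distribution of second-stage bids has no atom. So $w_i(c_i)$ is distributed as the $(m-1)$th power of a uniform variable. It is also a subgradient of $u_i$ at $v_i$, so it equals $u_i'(v_i)$ a.s. Since $u_i'$ is nondecreasing, $u_i'=G^{m-1}$ almost everywhere. Finally, $u_i(v)\le v\,G(v)^{m-1}$ almost everywhere, which gives $u_i(s)=0$. ∎

## 4 Examples

In this section $m=2$ and valuations are uniform on $[0,1]$.

### 4.1 Small Number of Bidders

Suppose that everyone bids $0$ in the first stage. Two finalists are drawn at random, and each bids half of his valuation. Type $v$ earns $\frac2n\cdot\frac{v^2}2=\frac{v^2}n$.

A bidder who bids $v/2$ in both stages qualifies with certainty. His opponent does not overbid, so he earns at least $v^2/4$. Appendix A shows that no deviation earns more if the opponent takes the deviator to be the highest type.

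A blind equilibrium therefore exists exactly when $n\le4$. With four bidders, it lowers the revenue from $R_4=3/5$ to $R_2=1/3$.

### 4.2 Large Number of Bidders

Let $n\ge5$. A natural repair is to use two pools, separated at some $t$. Consider a finalist $i$ from the upper pool who faces one from the lower pool. If $\underline c<t/2$, then bidding $t/2$ shows that $u_i(t)\ge t/4$. But Lemma 1(a) gives $u_i(t)\le(t-\underline c)\,\underline c/t<t/4$. Hence $\underline c\ge t/2$.

A type $v<t/2$ therefore wins only when all his rivals are in the lower pool. He earns $t^{n-2}v^2/n$, while bidding $v/2$ twice secures $t^{n-2}v^2/4$. The repair fails for every $t$.

The same difficulty arises whenever there is a lowest pool. To avoid it, the first stage would have to distinguish ever more finely among low types. We show next that this is impossible.

## 5 The Main Results

**Proposition 1.** *In every monotone equilibrium of the transparent auction, the pools are consecutive intervals with endpoints $\underline v=t_0<t_1<\cdots$, where the sequence ends at or converges to $\bar v$. Their probabilities satisfy*
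$$p_{k+1}\le\kappa\,p_k,\qquad\text{where }\kappa=\frac{n-m}{n(m-1)}<1 .$$

**Proof.** Let $U(v)$ be the equilibrium payoff of type $v$. It is convex and nondecreasing, and his winning probability is a subgradient. Write $U'_+$ for the right derivative.

For a first-stage bid $a\le v$, let $U_a(v)$ be the best payoff after bidding $a$. It is the expectation over announcements of $u_i(v)$, counted as zero if the bidder is eliminated. We have $U\ge U_a$, with equality on the closure of $f^{-1}(a)$.

*Step 1: some higher types make low bids.* For $t\in(\underline v,\bar v)$, let $r(t)=\Pr(v_j>t,\ f(v_j)\le t)$. Types below $t$ win with positive probability and type $t$ can imitate them, so $U(t)>0$. Every $y>t$ satisfies $f(y)\le y-U(y)\le y-U(t)$. Therefore
$$r(t)\ge F(t+U(t))-F(t)>0.\tag{1}$$

*Step 2: overtaking.* Let $a$ be the bid of a pool or of a separated type, and suppose that $t=\sup f^{-1}(a)$ lies in $(\underline v,\bar v)$. Let $\Gamma(a)$ be the probability that a bidder who bids $a$ qualifies and one of the following holds:

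- no rival has a valuation above $t$;
- exactly one rival does, and his first-stage bid is at most $t$.

After these announcements Lemma 2 applies. After all others, $u_i$ is still nondecreasing. Thus $U(t+\varepsilon)\ge U_a(t+\varepsilon)\ge U(t)+\varepsilon\,\Gamma(a)$, and
$$U'_+(t)\ge\Gamma(a).\tag{2}$$
This holds for every such pool and for almost every separated type.

*Step 3: almost no type is separated.* Consider a separated type $z\in(\underline v,\bar v)$, outside a null set. Then $U$ is differentiable at $z$ unless $z$ lies in a countable set, which is also null. By Lemma 1(b), he wins only if no rival has a higher valuation. Hence $U'(z)\le F(z)^{n-1}$. But
$$\Gamma(f(z))=F(z)^{n-1}+(n-1)\,r(z)\,F(z)^{n-2}>F(z)^{n-1},$$
contrary to (2). So the pools have total probability one, and their union is dense in $V$.

*Step 4: slopes at the endpoints.* Fix a pool with endpoints $s<t$ and bid $a$. If another finalist bid at least $a$, Lemma 1(b) gives
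$$u_i(s+\varepsilon)\le\varepsilon\Pr(C_i\le s+\varepsilon)=o(\varepsilon).$$
The remaining announcements require all rivals to bid less than $a$, which has probability $F(s)^{n-1}$. By dominated convergence, $U'_+(s)\le F(s)^{n-1}$.

If $t<\bar v$, then by Step 3 every interval $[t,t+\varepsilon)$ contains the lower endpoint of a pool. Since $U'_+$ is nondecreasing,
$$U'_+(t)\le F(t)^{n-1}.\tag{3}$$

*Step 5: pools are large.* Take the same pool, with $t<\bar v$ and probability $p$. Put $\beta_k=\binom{n-1}kp^kF(s)^{n-1-k}$, so that $\sum_{k=0}^{n-1}\beta_k=F(t)^{n-1}$.

With probability $\beta_k$, exactly $k$ rivals are in the pool and the rest are below it. The bidder then qualifies with probability $\min\{1,\frac m{k+1}\}$. With probability $k\beta_k\,r(t)/p$, one rival is of the kind counted by $r(t)$, exactly $k-1$ are in the pool, and the rest are below it. He then qualifies with probability $\min\{1,\frac{m-1}k\}$. Hence
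$$\Gamma(a)=\sum_k\beta_k\min\Big\{1,\frac m{k+1}\Big\}+\frac{r(t)}p\sum_k\beta_k\min\{k,m-1\}.$$
By (2) and (3),
$$\frac{r(t)}p\,(m-1)\sum_{k\ge m}\beta_k\ \le\ \sum_{k\ge m}\beta_k\Big(1-\frac m{k+1}\Big)\ \le\ \Big(1-\frac mn\Big)\sum_{k\ge m}\beta_k .$$
Since $\beta_{n-1}>0$, we obtain $r(t)\le\kappa p$.

*Step 6: conclusion.* By (1), $r$ is bounded away from zero on compact subsets of $(\underline v,\bar v)$. By Step 5, each such subset contains only finitely many upper endpoints of pools. Since the pools are dense, they form a chain of adjacent intervals.

A pool that begins at $t$ bids at most $t$. Its probability is therefore at most $r(t)$, and so at most $\kappa$ times that of the pool that ends at $t$. Probabilities thus increase as we move down the chain, so the chain has a lowest element. ∎

In particular, $f$ is never strictly increasing, and the lowest pool has probability at least $1-\kappa$. We now turn to the incentive to leave that pool. Put $I(v)=\int_{\underline v}^vF(y)^{m-1}dy$ and consider the inequality
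$$(v-c)\,F(c)^{m-1}\le\frac mn\,I(v).\tag{4}$$

**Theorem 1.** *If the transparent auction has a monotone equilibrium, then $n<em$. If moreover $F$ has a positive and finite right derivative at $\underline v$, then $n\le m^m/(m-1)^{m-1}$.*

**Proof.** The lowest pool has endpoints $\underline v$ and $t_1$, probability $p=F(t_1)$, and a bid of at most $\underline v$. Let $\mu=(\underline v+t_1)/2$, and define $v^*\in(\underline v,\mu)$ by $F(v^*)^{m-1}=\frac12F(\mu)^{m-1}$.

We first show that $\underline c\ge v^*$ whenever some finalist $i$ belongs to a higher pool. Let $s\ge t_1$ be the lower endpoint of his pool, and suppose that $\underline c<v^*$. Then $u_i(s)>0$, so Lemma 1(a) gives $\Pr(M_i\le\underline c)>0$. Hence $\underline c>\underline v$, and all other finalists are in the lowest pool. Bidder $i$ is allowed to bid $\mu$, so
$$(s-\mu)F(\mu)^{m-1}\le p^{m-1}u_i(s)\le(s-\underline c)F(\underline c)^{m-1}<\frac{s-\underline v}2\,F(\mu)^{m-1}.$$
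This contradicts $s-\mu\ge(s-\underline v)/2$.

Almost every type below $v^*$ therefore wins only when all bidders are in the lowest pool. By Lemma 3 and continuity,
$$U(v)=\frac mn\,p^{n-m}I(v)\qquad\text{for }v\le v^*.$$
Such a type could bid $c\in(\underline v,v)$ in both stages. He would win whenever all his rivals are in the lowest pool and the $m-1$ who are drawn have valuations below $c$. This secures $(v-c)\,p^{n-m}F(c)^{m-1}$. Thus (4) holds whenever $\underline v\le c\le v\le v^*$.

For $\lambda>0$, let $c$ maximize $e^{-\lambda y}I(y)$ over $y\in[\underline v,v^*]$. Then $c>\underline v$, and $c\to\underline v$ as $\lambda\to\infty$. Take $\lambda$ so large that $v=c+1/\lambda<v^*$. The first-order condition is $F(c)^{m-1}=\lambda I(c)$, and maximality gives $I(v)\le e\,I(c)$. By (4),
$$I(c)=(v-c)F(c)^{m-1}\le\frac mn\,I(v)\le\frac{em}n\,I(c).$$
So $n\le em$, and the inequality is strict because $e$ is irrational.

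For the second claim, put $v=\underline v+m\varepsilon$ and $c=\underline v+(m-1)\varepsilon$ in (4). Dividing by $\varepsilon^m$ and letting $\varepsilon\to0$ gives $(m-1)^{m-1}\le m^m/n$. ∎

When (4) holds on all of $V$, a monotone equilibrium exists, but it cannot rank the bidders at all.

**Theorem 2.** *The transparent auction has a blind equilibrium if and only if (4) holds for all $c\le v$ in $V$. In that case it has a blind perfect Bayesian equilibrium, and every monotone equilibrium is blind and yields revenue $R_m$.*

**Proof.** By Lemma 3, the finalists in a blind equilibrium have the winning probabilities and payoffs of an ordinary auction with $m$ bidders. So the revenue is $R_m$, and type $v$ earns $\frac mnI(v)$. Bidding $c\in(\underline v,v]$ twice secures $(v-c)F(c)^{m-1}$, so (4) is necessary.

Conversely, let everyone bid $0$, and let the finalists play the ordinary first-price equilibrium if all announced bids are $0$. Appendix A gives beliefs and sequentially rational play after every other announcement. Under them, a deviator of type $v$ earns at most $\max_{\underline v\le c\le v}(v-c)F(c)^{m-1}$. So (4) is sufficient.

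Finally, assume (4), and suppose that a monotone equilibrium has at least two pools. Let the lowest two meet at $t$, and put $p=F(t)$. Both of their first-stage bids are optimal for type $t$.

Suppose that he makes the higher bid. By Lemma 1(b), he earns nothing unless all his rivals are in the lowest pool. Let $\underline c$ refer to the resulting second-stage auction, which is unique by symmetry. Lemma 1(a) and (4) give
$$0<U(t)\le p^{n-m}(t-\underline c)_+F(\underline c)^{m-1}\le\frac mn\,p^{n-m}I(t).$$
In particular, $\underline c<t$.

Suppose that he makes the lower bid. By Lemma 3, the event that all his rivals are in the lowest pool contributes $\frac mnp^{n-m}I(t)$ to his payoff. With positive probability he instead reaches the auction just considered, as one of the finalists from the lowest pool. There he earns a positive amount by (F1). Hence $U(t)>\frac mnp^{n-m}I(t)$, a contradiction. ∎

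Both bounds in Theorem 1 are therefore exact.

**Corollary 1.** *Consider the transparent auction.*

*(a) A monotone equilibrium exists for some distribution if and only if $n<em$.*

*(b) Let $F$ be convex on $V$, with a positive right derivative at $\underline v$. A monotone equilibrium exists if and only if $n\le m^m/(m-1)^{m-1}$, and every such equilibrium yields revenue $R_m$.*

**Proof.** Necessity is Theorem 1. By Theorem 2, it remains to verify (4).

(a) Take $F(v)=v^\alpha$ on $[0,1]$ and put $g=\alpha(m-1)$. The left side of (4) is largest at $c=gv/(g+1)$. So (4) reduces to $n/m\le(1+1/g)^g$, which holds for large $\alpha$ when $n<em$.

(b) Let $\underline v<c<v$. A supporting line of $F$ at $c$ vanishes at some point $c-d\ge\underline v$, with $d>0$. Integrating its $(m-1)$th power from $c-d$ to $v$ gives
$$I(v)\ge F(c)^{m-1}\,\frac{(v-c+d)^m}{m\,d^{m-1}}\ge\Big(\frac m{m-1}\Big)^{m-1}(v-c)\,F(c)^{m-1}.$$
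The last step minimizes over $d$, and the minimum is at $d=(m-1)(v-c)$. ∎

| Number of finalists | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Largest $n$ for some distribution | 5 | 8 | 10 | 13 |
| Largest $n$ for uniform valuations | 4 | 6 | 9 | 12 |

*Table 1: The largest number of bidders for which a monotone equilibrium exists.*

Beyond these thresholds, a symmetric equilibrium must be mixed or non-monotone. One might hope that such an equilibrium is nearly as good as the efficient one. With a density bounded away from zero and infinity, the natural scale for this comparison is $1/n$, the order of $\bar v-R_n$. We show that the loss is never negligible on that scale.

Say that an information structure *reveals the lead* if each finalist can tell from his message whether he is *behind*, meaning that someone made a strictly higher first-stage bid. We also allow bids to be restricted to the multiples of an increment $h>0$, and write $h=0$ for continuous bids. When $h>0$, each type has finitely many relevant plans in the transparent auction. Symmetric equilibria then exist by the usual fixed-point argument (see Milgrom and Weber, 1985).

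**Theorem 3.** *Suppose that $F$ has a density with $1/D\le F'\le D$ on $V$. There is $\eta>0$, depending only on $F$ and $m$, with the following property. Let $n>m$ and $h\le\eta/n$, and let the information structure reveal the lead. In every equilibrium in which all bidders use the same, possibly mixed, first-stage strategy, the expected valuation of the winner is at least $\eta/n$ below the expected highest valuation.*

*If moreover $(1-F)/F'$ is nonincreasing, the revenue is at most $R_n-\eta/n$. It is then at most $R_k$ for every $k\ge2$ with $k\ge n/(1+\frac\eta{2D})$.*

**Proof.** Let $Y_1\ge Y_2$ be the two highest valuations, $W$ the winner's valuation, and $P$ the price. For any $v\ge0$, let $U_i(v)$ be the best payoff that bidder $i$ could obtain with valuation $v$. This function is convex, nondecreasing and 1-Lipschitz. For $v\in V$, his equilibrium winning probability $x_i(v)$ is a subgradient. With $\psi(v)=v-(1-F(v))/F'(v)$, the identity of Myerson (1981) gives
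$$\mathbb E P=\mathbb E\,\psi(W)-\sum_iU_i(\underline v)\le\mathbb E\,\psi(W),\qquad R_n=\mathbb E Y_2=\mathbb E\,\psi(Y_1).\tag{5}$$

Suppose that the first claim fails. Then there is a sequence of auctions and equilibria along which $nh\to0$ and $n\,\mathbb E[Y_1-W]\to0$. All limits below are taken along this sequence, on which $n$ may or may not be bounded. We show that the price would be too high to satisfy (5).

The bounds on $F'$ allow a comparison with uniform order statistics. The variables $n(\bar v-Y_1)$ and $n(\bar v-Y_2)$ have bounded second moments, and $\Pr(n(Y_1-Y_2)\le x)\le Dx$ for all $x>0$. Hence $\Pr(W\ne Y_1)\to0$, and the variables $n(\bar v-W)$ are uniformly integrable.

*Step 1: the first stage ranks the top two bidders correctly.* Call the bidder with valuation $Y_1$ the *best* bidder. Let $J$ be the number of his rivals whose first-stage bid is at least his. If $J\ge m$, he is eliminated with probability at least $1/(m+1)$. So $\Pr(J\ge m)\to0$.

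Given his valuation and bid, his rivals' bids are i.i.d. Consider groups of $\lfloor(n-1)/m\rfloor$ rivals. There are $m$ disjoint such groups, and $2m$ such groups cover all the rivals. Applying this conditionally and then using Jensen's inequality gives $\Pr(J\ge m)\ge(\Pr(J\ge1)/2m)^m$. So $\Pr(J\ge1)\to0$.

Let $\mathcal E$ be the event that the best of bidders $1,\dots,n-1$ fails to strictly outbid the other $n-2$ in the first stage. Let $Q$ be the quantile of his valuation. Then $\mathbb E[Q\mathbf 1_{\mathcal E}]\le\Pr(J\ge1)$ and $\Pr(Q\le x)\le x$, so $\Pr(\mathcal E)\to0$. The probability that the second-best of all $n$ bidders fails to strictly outbid those with lower valuations is
$$n\,\mathbb E[(1-Q)\mathbf 1_{\mathcal E}]\le\sqrt{2\Pr(\mathcal E)}\to0,$$
by the Cauchy–Schwarz inequality and $\mathbb E(1-Q)^2=\frac2{n(n+1)}$.

Let $\mathcal G$ be the event that the best bidder is the sole first-stage leader and wins, and that the second-best bidder is a finalist. We have shown that $\Pr(\mathcal G)\to1$.

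*Step 2: very low prices are negligible.* The density of $W$ is $F'\sum_ix_i$. Put $\xi=\sum_ix_i(\underline v)$. Then $\Pr(W\le v)\ge\xi F(v)$, so $\xi\le1$ and
$$\mathbb E[Y_1-W]\ge\frac1D\int_0^1(\xi q-q^n)_+\,dq\ge\frac{\xi^{1+2/(n-1)}}{4D}.$$
Since $n^{2/(n-1)}\le3$, this gives $\min\{n\xi,1\}^2\le12Dn\,\mathbb E[Y_1-W]$. So $n\xi\to0$. Integrating the functions $x_i$ also gives
$$\sum_iU_i(v)\le\bar v\,\xi+D\Pr(W\le v)\qquad\text{for }0\le v\le\bar v .$$

Let $0<y\le\bar v/2$. A bidder with valuation $\bar v-y$ can imitate a type $z$, switching to the lowest allowable bids as soon as $z$ would bid $\bar v-2y$ or more. Hence
$$U_i(\bar v-y)\ge y\,\Pr(i\text{ wins and }P<\bar v-2y\mid v_i=z).$$
Integrate over the types $z>\bar v-y$, which have probability at most $Dy$, and sum over $i$. Adding the event $W\le\bar v-y$, we get
$$\Pr(\bar v-P>2y)\le(1+D^2)\Pr(\bar v-W\ge y)+D\bar v\,\xi .$$
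Integrating over $y$ shows that, for every $T>0$,
$$\mathbb E\big(n(\bar v-P)-2T\big)_+\le2(1+D^2)\,\mathbb E\big(n(\bar v-W)-T\big)_++D\bar v^2n\xi .$$
So the variables $n(\bar v-P)$ are uniformly integrable, and so are the variables $Z=n(P-Y_2)$.

*Step 3: the price must deter overtaking.* Fix $d>0$ and put $\delta=d/n$, so that eventually $h\le\delta$. Let a bidder with valuation $z+2\delta$ imitate type $z$, with one exception. If he is a finalist and is behind, he makes the smallest allowable bid that is at least $z+\delta$.

Complete imitation would earn $U_i(z)+2\delta x_i(z)$. The exception gives up $z+2\delta-P$ whenever type $z$ would have won from behind. In return, it earns at least $\delta-h$ whenever type $z$ is a finalist who is behind and $P<z+\delta$. Integrating over $z$ and summing over $i$,
$$
\begin{aligned}
&(\delta-h)\Pr(\mathcal G,\ P<Y_2+\delta)-\mathbb E\big[(\bar v+2\delta-P)\mathbf 1_{\mathcal G^c}\big]\\
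&\qquad\le\sum_i\int\big(U_i(z+2\delta)-U_i(z)-2\delta x_i(z)\big)\,dF(z)\ \le\ 2nD\delta^2 .
\end{aligned}
$$
For the last inequality, write the integrand as $\int_0^{2\delta}(U_i'(z+y)-U_i'(z))\,dy$. Since $U_i'$ is nondecreasing with values in $[0,1]$, we have $\int_V(U_i'(z+y)-U_i'(z))\,dz\le y$.

Multiply the display by $n$. By Steps 1 and 2, the term involving $\mathcal G^c$ tends to zero. Thus
$$\limsup\Pr(Z<d)\le2Dd\qquad\text{for every }d>0 .$$
Letting $d\to0$ gives $\Pr(Z\le0)\to0$, so $\mathbb E(-Z)_+\to0$ by uniform integrability. Taking $d=1/(4D)$ then gives $\liminf\mathbb EZ\ge1/(8D)$.

*Step 4: contradiction.* We have $0\le\bar v-\psi(v)\le(1+D^2)(\bar v-v)$. By (5),
$$\mathbb EZ\le n\,\mathbb E[\psi(W)-\psi(Y_1)]\le(1+D^2)\,\mathbb E\big[n(\bar v-Y_1)\mathbf 1_{\{W\ne Y_1\}}\big]\to0 .$$
This contradicts Step 3 and proves the first claim.

If $(1-F)/F'$ is nonincreasing, then $\psi(Y_1)-\psi(W)\ge Y_1-W$. So (5) gives $\mathbb EP\le R_n-\eta/n$. Since $F^{-1}$ is $D$-Lipschitz, for $2\le k\le n$ we have
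$$R_n-R_k\le D\Big(\frac2{k+1}-\frac2{n+1}\Big)\le\frac{2D(n-k)}{kn}.$$
This is at most $\eta/n$ when $k\ge n/(1+\frac\eta{2D})$. For $k>n$, we have $R_k\ge R_n$. ∎

## 6 Concluding Remarks

With finitely many valuations and bids, ATV show that enough competition makes disclosure harmless. With a continuum of i.i.d. valuations and continuous bids, competition instead makes disclosure of the finalists' bids incompatible with symmetric monotone bidding. For two finalists, this happens by the sixth bidder.

The damage comes from what the finalists learn about one another. Suppose that the seller announces only the highest eliminated bid, in the spirit of Perry, Wolfstetter and Zamir (2000). Let $b(v,t)$ be the expected maximum of $m-1$ draws from $F$ conditioned on $[t,v]$. It is an equilibrium to bid $b(v,\underline v)$, infer the highest eliminated valuation $t$, and then raise to $b(v,t)$. Indeed, a finalist's own first-stage bid does not affect his opponents' behavior, he already bids optimally when $t<v$, and he cannot profit when $t>v$. This equilibrium is monotone and efficient for every $n$.

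Two questions remain open. We have not determined whether the transparent auction with continuous bids has a non-monotone equilibrium beyond the thresholds of Theorem 1. And the proof of Theorem 3 gives no explicit value of $\eta$, so the exact fraction of bidders that disclosure costs is unknown.

## Appendix A. Play After a Deviation

We complete the equilibrium of Theorem 2. A bidder who makes a positive first-stage bid is believed to have valuation $\bar v$. Beliefs about the others remain $F$.

**One positive bid $a<\bar v$.** Let
$$\pi=\max_{a\le c\le\bar v}\,(\bar v-c)F(c)^{m-1}>0,$$
and let $c^*\in(\underline v,\bar v)$ be the largest maximizer. Each of the other finalists, with valuation $y$, bids
$$\gamma(y)=\begin{cases}y,&y\le c^*,\\[2pt]\bar v-\pi/F(y)^{m-1},&y>c^*.\end{cases}$$
The function $\gamma$ is continuous and strictly increasing, and $\gamma(y)<y$ for $y>c^*$. Types below $c^*$ bid exactly their valuations, as the runner-up does in the continuous model of ATV.

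Put $\hat c=\gamma(\bar v)=\bar v-\pi$. The deviator's winning probability is $F(c)^{m-1}$ on $[a,c^*]$, is $\pi/(\bar v-c)$ on $[c^*,\hat c]$, and is $1$ above $\hat c$. Every bid in $[c^*,\hat c]$ is therefore optimal for type $\bar v$.

For any type $v\le\bar v$, the payoff is continuous in $c$ and nonincreasing for $c\ge c^*$. So he has a best response in $[a,c^*]$, which can be taken not to exceed $\max\{a,v\}$. It earns at most $\max_{\underline v\le c\le v}(v-c)F(c)^{m-1}$, as Theorem 2 requires. Each type $v<\bar v$ plays such a best response.

It remains to choose the mixed bid of type $\bar v$ so that $\gamma$ is optimal. For $c\in(c^*,\hat c]$, define
$$L(c)=\exp\Big(-\int_c^{\hat c}\frac{dx}{\gamma^{-1}(x)-x}\Big),\qquad K(c)=\frac{L(c)}{F(\gamma^{-1}(c))^{m-2}}.$$
Then $K(\hat c)=1$. Since $F(\gamma^{-1}(c))^{m-1}=\pi/(\bar v-c)$,
$$\frac{K'(c)}{K(c)}=\frac1{\gamma^{-1}(c)-c}-\frac{m-2}{(m-1)(\bar v-c)}>0 .$$
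So $K$ extends to a distribution function on $[c^*,\hat c]$, possibly with an atom at $c^*$. Type $\bar v$ draws his bid from $K$.

Any other finalist then expects a bid $c\in(c^*,\hat c]$ to win with probability $L(c)$, and
$$\frac d{dc}\big[(y-c)L(c)\big]=L(c)\,\frac{y-\gamma^{-1}(c)}{\gamma^{-1}(c)-c}.$$
Thus $\gamma(y)$ is the best bid in this range when $y>c^*$. Bids below $c^*$ lose, the bid $c^*$ earns no more than the limit from above, and bids above $\hat c$ are worse than $\hat c$. When $y\le c^*$, no bid earns a positive payoff and $\gamma(y)$ earns zero.

**All other announcements with a positive bid.** Here some bid is at least $\bar v$, or at least two finalists made positive bids. Each finalist bids the larger of his valuation and his first-stage bid. A sole deviator who bid at least $\bar v$ already wins and cannot bid less. Every other finalist expects some opponent to bid at least $\bar v$, so he cannot win at a profit. His prescribed bid earns zero if his first-stage bid was at most his valuation, and minimizes his loss otherwise. ∎
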